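\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CUT}{\mathrm{CUT}}
\newcommand{\Qbar}{\overline{Q_n}}
\newcommand{\id}{\imath}

\begin{document}

\title[On the Unbounded Edges of a Polyhedron of Metrics]{On the Unbounded
Edges of a Polyhedron\\ Related to Graph Layout Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Consider the metrics obtained by placing $n\ge3$ points on the real line at
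mutual distance at least $1$. The closure of their convex hull is a
polyhedron, whose unbounded edges were determined by Letchford, Reinelt, Seitz
and Theis. We give a short, self-contained proof of their theorem. It treats
all edges at once by means of a sum of triangle inequalities, and needs no
induction, lifting or verification of small cases.
\end{abstract}

\maketitle

\section{Introduction}\label{se:intro}

Fix an integer $n\ge3$ and write $[n]=\{1,\dots,n\}$. A vector $x\in\RR^n$
places $n$ points on the real line, and we record their distances in the
matrix $D(x)$ with entries $D(x)(i,j)=|x_i-x_j|$. The elements of
\[
  M_n^{R1}:=\bigl\{D(x)\bigm| x\in\RR^n,\ |x_i-x_j|\ge1
  \text{ for all } i\ne j\bigr\}
\]
are known as \emph{$\RR$-embeddable $1$-separated metrics}. Among them are the
metrics of permutations, over which one optimises in graph layout problems.
Let $Q_n$ be the convex hull of $M_n^{R1}$, and $\Qbar$ its closure.

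The set $\Qbar$ is a polyhedron. Each of its unbounded edges starts at the
metric of a permutation and runs in the direction of a cut metric. The main
theorem of Letchford, Reinelt, Seitz and Theis \cite{LRST} says which pairs of
a permutation and a cut occur.

The purpose of this paper is a simpler proof of that theorem. Given a
candidate half-line, we add up the triangle inequalities that are tight along
it. A four-point identity shows that the sum is tight for no cuts other than
the given one and the $n-1$ cuts of the permutation. For the pairs named in
the theorem, the resulting face of $\Qbar$ has only one vertex, and the
half-line is one of its extreme rays.

Section~\ref{se:lit} describes earlier work and what we take from it.
Section~\ref{se:hull} proves the few known facts about $Q_n$ that we use.
The theorem is stated and proved in Section~\ref{se:edges}, and
Section~\ref{se:end} contains final remarks.

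Our notation is that of \cite{LRST}. The letters $U$ and $W$ always stand for
non-empty proper subsets of $[n]$. The complement of $U$ is $\complement U$,
and its characteristic vector $\chi^U$ is often read as a word in $0$ and $1$.
The \emph{cut metric} of $U$ is $d_U:=D(\chi^U)=d_{\complement U}$. A
permutation $\pi\in S(n)$ is identified with the vector
$(\pi(1),\dots,\pi(n))$, and $\id$ is the identity. The reversal of $\pi$ is
given by $\pi^-(i)=n+1-\pi(i)$, so that $D(\pi^-)=D(\pi)$. Finally,
$[0]=\emptyset$,
\[
  P_n:=\conv\{D(\pi)\mid\pi\in S(n)\}
  \quad\text{and}\quad
  \CUT_n:=\cone\{d_U\mid \emptyset\ne U\subsetneq[n]\}.
\]

\section{Literature Review}\label{se:lit}

\subsection{The polyhedron $\Qbar$}

According to Seitz and Theis \cite{ST}, the set $Q_n$ and the formula
$\Qbar=P_n+\CUT_n$ go back to a 2006 preprint of Amaral and Letchford. The
description of the unbounded edges appeared in \cite{ST}, and then as
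Theorem~5.5 of \cite{LRST}. (We use the numbering of the arXiv version.) We
know of no proof other than the one developed in these two papers.

That the excluded half-lines are not edges follows from a single identity
\cite[Lemma~5.11]{LRST}, and we keep this argument. The work lies in showing
that all the others are edges. In \cite{LRST} this is done with six explicit
certificate matrices of orders $4$ to $6$, a lemma that lifts a certificate
when a letter of $\chi^U$ is repeated, two tables covering $24$ types of word,
and an induction for alternating words. We replace all of this by
Lemma~\ref{le:key} and the argument that follows it.

\subsection{Triangle inequalities and faces}

If a triangle inequality is tight for a positive combination of cut metrics,
then it is tight for each of them. This is a standard tool in the study of the
cut cone \cite{DL97}. Related results are those of Deza and Laurent
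\cite{DL94} on graph metrics with a unique decomposition into cuts, and those
of Deza, Laurent and Poljak \cite{DLP} on simplicial faces of the cut polytope
that are defined by triangle inequalities.

The closest precedent for our argument is \cite[Proposition~3.9]{LRST}, where
all the triangle inequalities tight at $D(\pi)$ are used to obtain an
$(n-1)$-dimensional face of $\Qbar$. What we add is the observation that, if
one keeps only those which are also tight at $d_U$, then no new cut except
$d_U$ becomes tight.

\section{On $Q_n$ and its Closure}\label{se:hull}

Everything in this section is known; see \cite[Section~3]{LRST} and
\cite{DL97}. Proofs are included to keep the paper self-contained.

\begin{definition}
The sets \emph{incident} to $\pi\in S(n)$ are the sets $\pi^{-1}([k])$ with
$k\in[n-1]$.
\end{definition}

These sets form a chain, and their complements are the sets incident to
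$\pi^-$. We call the sets incident to $\id$ \emph{initial segments}, and their
complements \emph{final segments}.

A distance on the line is the sum of the gaps that it spans. Hence, if the
gaps $g_k:=x_{\pi^{-1}(k+1)}-x_{\pi^{-1}(k)}$ are non-negative, then
$D(x)=\sum_{k=1}^{n-1}g_k\,d_{\pi^{-1}([k])}$. In particular,
\begin{equation}\label{eq:chain}
  D(\pi)=\sum_{k=1}^{n-1}d_{\pi^{-1}([k])},
\end{equation}
and $M_n^{R1}$ is the union, over $\pi\in S(n)$, of the translated cones
\[
  M^1(\pi):=D(\pi)+\cone\{d_W\mid W\text{ incident to }\pi\}.
\]

\begin{proposition}\label{pr:sum}
$\Qbar=P_n+\CUT_n$.
\end{proposition}

\begin{proof}
The right-hand side is closed and convex and contains every $M^1(\pi)$, so it
contains $\Qbar$. Conversely, $P_n\subseteq\Qbar$. Given $X\in\Qbar$, $t\ge0$
and a set $W$, choose $\pi$ to which $W$ is incident. Then
\[
  X+t\,d_W=\lim_{\varepsilon\downarrow0}\,
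  \Bigl[(1-\varepsilon)X+
  \varepsilon\bigl(D(\pi)+\tfrac{t}{\varepsilon}\,d_W\bigr)\Bigr]\in\Qbar .
  \qedhere
\]
\end{proof}

\begin{lemma}\label{le:ray}
Every $d_U$ spans an extreme ray of $\CUT_n$, and hence of every convex
subcone of $\CUT_n$ that contains it.
\end{lemma}

\begin{proof}
Suppose that $d_W$ has a positive coefficient in a conic combination equal to
$d_U$. Then $d_W$ vanishes wherever $d_U$ does, so $\chi^W$ is constant on $U$
and on $\complement U$. Thus $d_W=d_U$.
\end{proof}

From the general theory of polyhedra \cite[Chapter~8]{Sch} we need only the
following.

\begin{fact}\label{fa:faces}
Let $V$ and $R$ be finite, with $V\ne\emptyset$. The non-empty faces of
$\conv V+\cone R$ are the sets
\[
  \conv\{v\in V\mid f(v)=\min\nolimits_V f\}+\cone\{r\in R\mid f(r)=0\},
\]
where $f$ is a linear function that is non-negative on $R$. A face of a face
is again a face.
\end{fact}

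As cut metrics are non-negative matrices, it follows that every unbounded edge
of $\Qbar$ is a half-line of the form $D(\pi)+\RR_+d_U$.

\section{Unbounded Edges of $\Qbar$ and $Q_n$}\label{se:edges}

\subsection{The theorem and its consequences}

\begin{definition}
A set $U$ is \emph{almost incident} to $\pi\in S(n)$ if
$U=\pi^{-1}([k-1]\cup\{k+1\})$ for some $k\in[n-1]$.
\end{definition}

\begin{theorem}[\cite{LRST,ST}]\label{th:main}
Let $n\ge3$. Every unbounded edge of $\Qbar$ has the form $D(\pi)+\RR_+d_U$
with $\pi\in S(n)$ and $\emptyset\ne U\subsetneq[n]$. Such a half-line is an
edge if and only if neither $U$ nor $\complement U$ is almost incident
to~$\pi$.
\end{theorem}

\begin{remark}\label{re:sym}
Renaming each point $i$ as $\pi(i)$ is a linear symmetry of $Q_n$. It turns
the pair $(\pi,U)$ into $(\id,\pi(U))$, and it preserves incidence and almost
incidence. We may therefore take $\pi=\id$ in proofs.
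\end{remark}

The next two results are also from \cite{LRST,ST}. They play no part in the
proof of the theorem.

\begin{corollary}
If $n\ge4$, every vertex of $\Qbar$ lies on exactly $2^{n-1}-n$ unbounded
edges.
\end{corollary}

\begin{proof}
There are $2^{n-1}-1$ cut metrics, and $n-1$ sets almost incident to $\id$. No
two of these sets are complementary: only $\{2\}$ avoids the point $1$, and
the one of size $n-1$ contains $2$.
\end{proof}

\begin{corollary}
For $n\ge3$, the half-lines that are extremal subsets of $Q_n$ are the sets
$D(\pi)+\RR_+d_U$ with $U$ incident to $\pi$. For $n\ge4$, the set $Q_n$ is
not closed.
\end{corollary}

\begin{proof}
Since $n\ge3$, no initial or final segment is almost incident to $\id$. So the
half-lines listed are edges of $\Qbar$. They lie in $Q_n$, and hence are
extremal in it.

Conversely, an extremal half-line $H$ of $Q_n$ is the convex hull of
$H\cap M_n^{R1}$, so some $H\cap M^1(\pi)$ is unbounded. This set is extremal
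in $M^1(\pi)$ and is therefore one of the half-lines listed. Being an edge of
$\Qbar$, it cannot be prolonged within $\Qbar$, so it equals $H$.

For $n\ge4$, the theorem shows that $D(\id)+\RR_+d_{\{1,n\}}$ is an edge of
$\Qbar$. It is not on the list, because $\{1,n\}$ does not separate the two
points that are farthest apart in $D(\id)$. Thus $Q_n\ne\Qbar$.
\end{proof}

\subsection{Proof of the theorem}

We begin with the easy direction, following \cite[Lemma~5.11]{LRST}.

\begin{lemma}\label{le:non}
If $U$ is almost incident to $\id$, then $D(\id)+\RR_+d_U$ is not an edge
of~$\Qbar$.
\end{lemma}

\begin{proof}
Let $U=[k-1]\cup\{k+1\}$, and let $\tau$ be the transposition of $k$ and
$k+1$. The chain of $\tau$ is that of $\id$ with $[k]$ replaced by $U$, so
\eqref{eq:chain} gives
\[
  D(\id)+d_U=D(\tau)+d_{[k]}.
\]
This is the midpoint of the points $D(\tau)$ and $D(\tau)+2d_{[k]}$ of
$\Qbar$. If the half-line were an edge, it would contain both, which forces
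$d_{[k]}=d_U$. But $U$ and $[k]$ differ in exactly two of the $n\ge3$ points,
so they are neither equal nor complementary.
\end{proof}

For the other direction, consider for each triple $i<j<k$ in $[n]$ the linear
function
\[
  \Delta_{ijk}(d):=d(i,j)+d(j,k)-d(i,k).
\]
Say that $W$ \emph{alternates} on this triple if the word
$\chi^W_i\chi^W_j\chi^W_k$ is $010$ or $101$. Then
\begin{equation}\label{eq:slack}
  \Delta_{ijk}(d_W)=
  \begin{cases}
    2&\text{if $W$ alternates on $i<j<k$,}\\
    0&\text{otherwise.}
  \end{cases}
\end{equation}

\begin{lemma}\label{le:key}
Suppose that $U$ alternates on every triple on which $W$ alternates. Then $W$
is an initial segment, a final segment, $U$ or $\complement U$.
\end{lemma}

\begin{proof}
If $W$ is neither an initial nor a final segment, then its word changes letter
at least twice, so $W$ alternates on some triple $T$. So does $U$. After
complementing $U$ if necessary, $\chi^U$ and $\chi^W$ agree on $T$. We show
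that they also agree at each $l\notin T$.

Let $p<q<r<s$ be the elements of $T\cup\{l\}$. We have
\[
  \Delta_{pqr}+\Delta_{prs}=\Delta_{pqs}+\Delta_{qrs},
\]
since both sides send $d$ to $d(p,q)+d(q,r)+d(r,s)-d(p,s)$. At $d_W$ the term
belonging to $T$ is non-zero, so a second term is non-zero too. Hence $W$, and
with it $U$, alternates on a triple $T'$ made up of $l$ and two elements of
$T$. On $T'$ the two words are thus equal or complementary. They agree on
$T\cap T'$, so they are equal, and $\chi^U_l=\chi^W_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The first assertion was noted after Fact~\ref{fa:faces}. By
Remark~\ref{re:sym} let $\pi=\id$. Since $d_U=d_{\complement U}$,
Lemma~\ref{le:non} gives the `only if' part. Assume now that neither $U$ nor
$\complement U$ is almost incident to $\id$, and put
\[
  f:=\sum_{\substack{i<j<k\text{ on which}\\ U\text{ does not alternate}}}
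  \Delta_{ijk}.
\]

\smallskip\noindent\textit{Cuts.}
By \eqref{eq:slack} and Lemma~\ref{le:key}, we have $f(d_W)\ge0$ for all $W$,
with equality exactly when $W$ is an initial segment, a final segment, $U$ or
$\complement U$.

\smallskip\noindent\textit{Permutations.}
By \eqref{eq:chain}, $f(D(\sigma))\ge0$ for all $\sigma\in S(n)$, and
$f(D(\id))=0$. Suppose that $f(D(\sigma))=0$, and put $W_k:=\sigma^{-1}([k])$
for $0\le k\le n$. Then each of $W_1,\dots,W_{n-1}$ is an initial segment, a
final segment, $U$ or $\complement U$. As these sets are nested, they cannot
include both an initial and a final segment, nor both $U$ and $\complement U$.
Replacing $\sigma$ by $\sigma^-$ if necessary, we may assume that they include
no final segment.

Then $W_k=[k]$ for all $k$ with at most one exception, and an exceptional
$W_k$ is $U$ or $\complement U$. But an exceptional $W_k$ lies strictly
between $[k-1]$ and $[k+1]$, so it equals $[k-1]\cup\{k+1\}$, contrary to our
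assumption on $U$. Hence there is no exception, and $D(\sigma)=D(\id)$.

\smallskip\noindent\textit{The face.}
Proposition~\ref{pr:sum} and Fact~\ref{fa:faces} now show that
\begin{equation}\label{eq:face}
  D(\id)+\cone\{d_{[1]},\dots,d_{[n-1]},d_U\}
\end{equation}
is a face of $\Qbar$. By Lemma~\ref{le:ray}, the half-line $D(\id)+\RR_+d_U$
is an edge of this face, and therefore of $\Qbar$.
\end{proof}

\begin{example}
Let $n=4$ and let $U$ have the word $1001$. Then
\[
  f(d)=\Delta_{123}(d)+\Delta_{234}(d)=d(1,2)+2d(2,3)+d(3,4)-d(1,3)-d(2,4).
\]
This vanishes on the cuts $1000$, $1100$, $1110$ and $1001$. On the remaining
cuts $0100$, $1010$ and $1101$ it takes the values $2$, $4$ and $2$.
\end{example}

\section{Concluding Remarks}\label{se:end}

The proof gives slightly more than the theorem. By \eqref{eq:face}, whenever
$D(\pi)+\RR_+d_U$ is an edge of $\Qbar$, the whole set $M^1(\pi)+\RR_+d_U$ is
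a face, and triangle inequalities suffice to define it. The proof also
explains the exceptions: the almost incident sets are exactly those that can
be exchanged for one member of the chain of $\pi$ to give the chain of another
permutation.

The bounded edges, about which \cite{LRST} asks, are not treated here. To
study them in the same way, one would need an analogue of Lemma~\ref{le:key}
in which a second chain takes the place of the single set $U$.

\end{document}
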